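\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[hmargin=2.5cm,vmargin=2.5cm]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}

\title{Max-semistable laws for autoregressive processes without an endpoint atom: rigidity and an arithmetic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
First-order autoregressive processes with coefficient $0<\beta<1$ and two-point innovations are known to have max-semistable extreme value laws. This paper examines what remains of that result when the innovations have no atom at their right endpoint. It is shown that if all their exponential moments are finite, then the only possible max-semistable limit is the Gumbel law. For bounded innovations this limit exists whenever an index measuring the growth of the local power exponent of the tail is below a critical value. The critical value is $\log b/\log(b/a)$ if $\beta=a/b$ in lowest terms, and infinite if $\beta$ is irrational. For every $\beta$ we construct an example at the critical value which has no max-semistable limit at all.
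\end{abstract}

\section{Introduction}

Consider a stationary sequence $X_0,X_1,\dots$ with marginal distribution function $F$, and write $M_n=\max\{X_0,\dots,X_{n-1}\}$. We call a nondegenerate distribution function $G$ a \emph{limit law of the process} if there are $a_n>0$, $b_n\in\mathbb{R}$, and integers $k_n\to\infty$ such that
\begin{equation}
\label{eq:limit}
\lim_{n\to\infty}\prob(a_n(M_{k_n}-b_n)\le x)=G(x)
\quad\text{and}\quad
\lim_{n\to\infty}\frac{k_{n+1}}{k_n}=c\in[1,\infty),
\end{equation}
where the first limit is required at continuity points of $G$. If this holds with $F(x/a_n+b_n)^{k_n}$ in place of the probability, then we call $G$ an \emph{i.i.d.\ limit law of $F$}. The i.i.d.\ limit laws are the \emph{max-semistable} distributions \cite{Grinevich,Megyesi,Pancheva}. They arise from the max-stable distributions by inserting a periodic factor. For instance, the Gumbel law $\exp\{-e^{-x}\}$ is joined by laws of the form $\exp\{-e^{-x}\nu(x)\}$ with $\nu$ periodic. The corresponding theory for dependent sequences is developed in \cite{TemidoCanto}.

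This paper concerns the stationary autoregressive process
\begin{equation}
\label{eq:AR}
X_{k+1}=\beta X_k+\varepsilon_{k+1},
\qquad
X_k=\sum_{j\ge0}\beta^j\varepsilon_{k-j},
\end{equation}
where $0<\beta<1$ and the $\varepsilon_k$, $k\in\mathbb{Z}$, are independent copies of a nondegenerate integrable variable $\varepsilon$. Let $\varepsilon^*\le\infty$ be the right endpoint of $\varepsilon$ and put $q=\prob(\varepsilon=\varepsilon^*)$. For $\beta\le1/2$ and innovations with the two values $0$ and $1-\beta$, Sterk \cite{Sterk} obtained the limit law
\begin{equation}
\label{eq:Sterk}
G(x)=\exp\{-(1-q)(-x)^{\log q/\log\beta}\nu(\log(-x))\},\qquad x<0,
\end{equation}
with $\nu$ periodic, building on work of Chernick \cite{Chernick}. Kern and Sterk \cite{KernSterk} extended this to all $0<\beta<1$ and proved a merge theorem. These results suggest two questions. Can a periodic factor appear when $q=0$? Are the max-semistable laws enough to describe all processes \eqref{eq:AR} with bounded innovations?

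Earlier work on the case $q=0$ gives sufficient conditions for a Gumbel limit, and it applies to more general moving averages. Unbounded innovations with smooth light tails are treated in \cite{KL,Rootzen}. For a finite endpoint the relevant function is
\[
H(x)=\prob(\varepsilon^*-\varepsilon\le x).
\]
Davis and Resnick \cite{DavisResnick} consider $H$ regularly varying at zero, and Lifshits \cite{Lifshits} finds the tail of $F$ under a weaker assumption. Albin \cite{Albin} obtains the Gumbel domain of attraction for $O$-regularly varying $H$. Rozovskii \cite{Rozovskii} gives sufficient conditions for the classical tail asymptotics of $F$ which also admit some exponentially small $H$. In contrast, our aim is to find the possible limits without any regularity assumption, and to locate the point at which existence of a limit can fail.

The first result (Theorem \ref{thm:rigidity}) assumes only that $q=0$ and
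\begin{equation}
\label{eq:light}
\E e^{s|\varepsilon|}<\infty\quad\text{for all } s>0.
\end{equation}
It states that every limit law of the process is of Gumbel type. In particular, the laws $\exp\{-e^{-x}\nu(x)\}$ with nonconstant $\nu$ never occur, however strongly the tail of $\varepsilon$ oscillates. The statement is false if \eqref{eq:light} is required only for $s$ in a bounded interval.

The second result (Theorem \ref{thm:threshold}) concerns bounded innovations with $q=0$. Define the local power exponent of $H$ and its growth index by
\begin{equation}
\label{eq:kappa}
\alpha(x)=\frac{\log(H(x)/H(\beta x))}{\log(1/\beta)},
\qquad
\kappa=\limsup_{x\downarrow0}\frac{\alpha(x)\log\alpha(x)}{\log\log(1/H(x))},
\end{equation}
with $0\log0=0$. Note that $O$-regular variation means that $\alpha$ is bounded, so that $\kappa=0$. We prove that the Gumbel limit exists whenever $\kappa<\kappa_c(\beta)$, where
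\begin{equation}
\label{eq:critical}
\kappa_c(\beta)=
\begin{cases}
\dfrac{\log b}{\log(b/a)} & \text{if } \beta=a/b \text{ in lowest terms},\\[3mm]
\infty & \text{if } \beta \text{ is irrational}.
\end{cases}
\end{equation}
For every $\beta$ we also construct innovations with $\kappa=\kappa_c(\beta)$ for which the process has no limit law. The regularity that guarantees a limit thus depends on the denominator of $\beta$. For example, there is a single bounded innovation distribution which gives a Gumbel limit for every irrational $\beta$ but no limit law for $\beta=1/3$.

\section{The marginal distribution}
\label{sec:marginal}

The aim of this section is to determine the possible i.i.d.\ limit laws of $F$ under assumption \eqref{eq:light} when $q=0$. We write $X=X_0$ and $\bar F=1-F$, and likewise for other distribution functions. The function $F$ is continuous (Lemma \ref{lem:holder}) and has right endpoint $x^*=\varepsilon^*/(1-\beta)$. If $\varepsilon^*<\infty$, we put $Z=\varepsilon^*-\varepsilon$ and $Z_k=\varepsilon^*-\varepsilon_k$, so that $x^*-X=\sum_{j\ge0}\beta^jZ_{-j}$.

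As in \cite{Albin,DavisResnick,Lifshits} we use exponential tilting. The function $\Lambda(s)=\log\E e^{sX}$ is finite by \eqref{eq:light} and Jensen's inequality. For $s>0$ let $\prob_s$ be the measure with density $e^{sX-\Lambda(s)}$. Let $Q_t$ denote both probability and expectation under the density $e^{t\varepsilon}/\E e^{t\varepsilon}$. Under $\prob_s$ the variables $\varepsilon_{-j}$, $j\ge0$, are independent and $\varepsilon_{-j}$ is distributed as $\varepsilon$ under $Q_{s\beta^j}$. With $\varphi_t(\omega)=Q_te^{i\omega t\varepsilon}$ and $v(t)=\var_{Q_t}(t\varepsilon)$ this gives
\begin{equation}
\label{eq:product}
\Phi_s(\omega):=\E_se^{i\omega sX}=\prod_{j\ge0}\varphi_{s\beta^j}(\omega),
\qquad
V(s):=\var_s(sX)=\sum_{j\ge0}v(s\beta^j).
\end{equation}
In particular, $V(s)\ge\min_{\beta\le t\le1}v(t)>0$ for all $s\ge1$.

We begin with a standard normalization.

\begin{lemma}
\label{lem:types}
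Let $G$ be an i.i.d.\ limit law of a distribution function $F_0$. After an affine change of $G$, omission of finitely many terms, and passage to a subsequence if $c=1$, we may assume the following. We have $c>1$, the levels $b_n$ increase strictly to the right endpoint of $F_0$, and $d_n=b_{n+1}-b_n$ satisfies $d_{n+1}/d_n\to\lambda\in(0,\infty)$. The function $\psi=-\log G$ is positive, finite, and continuous at $0$, and
\[
k_n\bar F_0(b_n+d_nx)\to\psi(x),\qquad \psi(1+\lambda x)=\psi(x)/c,
\]
where the limit holds at continuity points of $G$.
\end{lemma}

\begin{proof}
If $c=1$, keep for each $j$ only the first $n$ with $k_n\ge2^j$; this gives $c=2$. Shift $G$ so that $0$ is a continuity point with $0<G(0)<1$. Since $F_0(x/a_n+b_n)^{k_{n+1}}\to G(x)^c$, the convergence to types theorem \cite[Proposition 0.2]{Resnick} gives
\[
a_n/a_{n+1}\to\lambda>0,\qquad a_n(b_{n+1}-b_n)\to d,\qquad G(x)=G(\lambda x+d)^c.
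\]
Taking $x=0$ shows that $d>0$. After rescaling we have $d=1$, so that $a_nd_n\to1$. All claims follow from this and $\bar F_0(b_n)\sim\psi(0)/k_n$.
\end{proof}

\begin{lemma}
\label{lem:lambda}
If $\bar F_0(u)=O(e^{-u})$ as $u\to\infty$, then $\lambda\le1$. If $F_0=F$ and $q=0$, then $\lambda=1$.
\end{lemma}

\begin{proof}
We have $\bar F_0(b_n)=c^{-n+o(n)}$. If $\lambda>1$, then $b_n=\lambda^{n+o(n)}$, which is incompatible with exponential decay. Now let $F_0=F$ and $\lambda<1$. Then $x^*<\infty$ and $x^*-b_n=\lambda^{n+o(n)}$. Fix $\eta>0$. The event $X>b_n$ forces $Z_{-j}\le\eta$ for every $j\ge0$ with $\beta^j\eta\ge x^*-b_n$. There are $n\log\lambda/\log\beta+o(n)$ such $j$, and hence $H(\eta)\ge c^{-\log\beta/\log\lambda}$. Letting $\eta\downarrow0$ gives $q>0$.
\end{proof}

In the next two lemmas we assume that $F$ has an i.i.d.\ limit law with $\lambda=1$. Put $\ell=\log c$ and $C_n=(b_n,b_{n+1}]$ for $n\ge1$. We write
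\[
X=B+DU,
\]
where $B=b_n$ and $D=d_n$ if $X\in C_n$, while $B=X$ and $D=1$ if $X\le b_1$. Let $\mu$ be the probability measure on $[0,1]$ proportional to $-e^{\ell x}\,d\psi(x)$, and let $\hat\mu(m)=\int e^{2\pi imx}\mu(dx)$ for $m\in\mathbb{Z}$. These coefficients detect the periodic factor of $G$.

\begin{lemma}
\label{lem:cells}
Let $m\in\mathbb{Z}$ and $\omega=2\pi m/\ell$. As $s\to\infty$ the following hold:
\begin{enumerate}[(i)]
\item $\prob_s(X\le b_n)\to0$ for each $n$, and $sD\to\ell$ in $\prob_s$-probability;
\item $\E_se^{2\pi imU}\to\hat\mu(m)$;
\item $\Phi_s(\omega)=\hat\mu(m)\,\E_se^{i(\omega sX-2\pi mU)}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, $\prob_s(X\le b_n)\le e^{-sd_n}/\bar F(b_{n+1})\to0$. Put $w_n=\prob(X\in C_n)$ and $w_n^s=\prob_s(X\in C_n)$. Since $k_nw_n\to\psi(0)-\psi(1)>0$ we have $w_{n+1}/w_n\to e^{-\ell}$. For $J\ge2$ and large $n$ we have
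\[
e^{s(b_{n+J}-b_{n+1})}\frac{w_{n+J}}{w_n}
\le\frac{w^s_{n+J}}{w^s_n}
\le e^{s(b_{n+J+1}-b_n)}\frac{w_{n+J}}{w_n}.
\]
Fix $J$ and $0<\eta<\ell/2$. Since $d_{n+1}/d_n\to1$, there is $n_0$, independent of $s$, such that for $n\ge n_0$
\[
\begin{split}
sd_n\ge\ell+2\eta&\quad\Rightarrow\quad w_n^s\le2e^{\ell-(J-1)\eta}w^s_{n+J},\\
sd_n\le\ell-2\eta&\quad\Rightarrow\quad w_n^s\le2e^{\ell-(J+1)\eta}w^s_{n-J}.
\end{split}
\]
Summing over $n$ gives $\limsup_{s}\prob_s(|sD-\ell|\ge2\eta)\le4e^{\ell-(J-1)\eta}$. Letting $J\to\infty$ proves (i).

Under $\prob$, the law of $U$ given $X\in C_n$ converges weakly to the normalized restriction of $-d\psi$ to $[0,1]$. Hence
\[
\E_s[e^{2\pi imU}\mid X\in C_n]
=\frac{\E[e^{(2\pi im+sd_n)U}\mid X\in C_n]}{\E[e^{sd_nU}\mid X\in C_n]}
\to\hat\mu(m)
\]
when $n\to\infty$ and $sd_n\to\ell$. By (i) it follows that $\E_s[e^{2\pi imU}\mid B]\to\hat\mu(m)$ in $\prob_s$-probability, which gives (ii). By (i) we also have $\omega sX-\omega sB-2\pi mU\to0$ in $\prob_s$-probability. Conditioning on $B$ therefore gives $\Phi_s(\omega)=\hat\mu(m)\E_se^{i\omega sB}+o(1)$, and (iii) follows.
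\end{proof}

The next lemma is where the autoregressive structure enters. It says that a periodic factor in the limit must already be visible at every finite tilt.

\begin{lemma}
\label{lem:factor}
For $m\in\mathbb{Z}$ and $\omega=2\pi m/\ell$ we have $|\hat\mu(m)|\le|\Phi_t(\omega)|$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $s=t\beta^{-r}$ with $r\to\infty$ through the integers, and write $X=S+\beta^rX_{-r}$. Under $\prob_s$ the variables $S$ and $X_{-r}$ are independent, and $X_{-r}$ is distributed as $X$ under $\prob_t$. Define $g(x)=n+(x-b_n)/d_n$ for $x\in C_n$, and $g=0$ elsewhere. Since $d_{n+1}/d_n\to1$ we have
\[
g(x)-g(x-yd_n)-y\to0\quad\text{as } n\to\infty,
\]
uniformly for $x\in C_n$ and bounded $y$. Take $x=X$ and $y=tX_{-r}/(sD)$. Lemma \ref{lem:cells}(i) shows that $g(X)-g(S)-tX_{-r}/\ell\to0$ in $\prob_s$-probability. By Lemma \ref{lem:cells}(ii) and independence,
\[
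\hat\mu(m)=\E_se^{2\pi img(X)}+o(1)=\Phi_t(\omega)\,\E_se^{2\pi img(S)}+o(1).
\]
The last expectation has modulus at most one.
\end{proof}

\begin{lemma}
\label{lem:phase}
For any $\omega\ne0$ and any Borel function $\vartheta:\mathbb{R}\to\mathbb{R}$ we have
\[
\liminf_{s\to\infty}\big|\E_se^{i(\omega sX-\vartheta(X))}\big|<1.
\]
\end{lemma}

\begin{proof}
Suppose not. The variables $f_s=e^{(sX-\Lambda(s))/2}$ are unit vectors in $L^2(\prob)$, and there are constants $z_s$ of modulus one such that
\[
\|e^{i\omega sX}f_s-z_se^{i\vartheta(X)}f_s\|_2^2=2-2\big|\E_se^{i(\omega sX-\vartheta(X))}\big|\to0.
\]
Taking inner products of the vectors with parameters $s+\delta$ and $s-\delta$, where $\delta>0$, gives
\[
\E[f_{s+\delta}f_{s-\delta}]-\big|\E[e^{2i\omega\delta X}f_{s+\delta}f_{s-\delta}]\big|\to0
\quad\text{as } s-\delta\to\infty.
\]
With $\Delta=\frac12(\Lambda(s+\delta)+\Lambda(s-\delta))-\Lambda(s)$ we have $f_{s+\delta}f_{s-\delta}=e^{-\Delta}f_s^2$, so this reads
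\begin{equation}
\label{eq:locking}
e^{-\Delta}\big(1-|\E_se^{2i\omega\delta X}|\big)\to0\quad\text{as } s-\delta\to\infty.
\end{equation}

We choose $s$ and $\delta$ by the maximization trick from Zalcman's lemma \cite{Zalcman}. Put $\sigma(s)=\sqrt{\Lambda''(s)}=\sqrt{V(s)}/s$. There is $h>0$ such that $\sigma(s)\ge4h/s$ for $s\ge1$. Given $R\ge1$, let $s$ maximize $(R-|s-2R|)\sigma(s)$ on $[R,3R]$ and put $r=R-|s-2R|$. Then $r\sigma(s)\ge R\sigma(2R)\ge2h$. If $|t-s|\le h/\sigma(s)$, then $|t-s|\le r/2$, and hence $t\ge R$ and $\sigma(t)\le2\sigma(s)$.

Under $\prob_s$ the variable $\zeta=(X-\E_sX)/\sigma(s)$ has mean $0$ and variance $1$, and Taylor's formula for $\Lambda$ gives $\E_se^{\pm h\zeta}\le e^{2h^2}$. So $\E_s|\zeta|^3$ is bounded independently of $R$. Consequently there is $y_0>0$, independent of $R$, with $|\E_se^{iy\zeta}|\le1-y^2/4$ for $|y|\le y_0$. Fix $0<\eta\le h$ with $2|\omega|\eta\le y_0$ and take $\delta=\eta/\sigma(s)$. Then $\Delta\le2\eta^2$, so the expression in \eqref{eq:locking} is at least $e^{-2\eta^2}\omega^2\eta^2$. Since $s-\delta\ge R$ and $R$ is arbitrary, this is a contradiction.
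\end{proof}

\begin{proposition}
\label{prop:rigidity}
Assume \eqref{eq:light} and $q=0$. If $F$ has an i.i.d.\ limit law $G$, then $G$ is of Gumbel type and $F$ is in its domain of attraction with $k_n=n$. Moreover,
\begin{equation}
\label{eq:necessary}
\lim_{s\to\infty}\Phi_s(\omega)=0\quad\text{for every }\omega\ne0.
\end{equation}
\end{proposition}

\begin{proof}
Lemma \ref{lem:lambda} gives $\lambda=1$. If $\hat\mu(m)\ne0$ for some $m\ne0$, then Lemmas \ref{lem:cells}(iii) and \ref{lem:factor} give $|\E_se^{i(\omega sX-2\pi mU)}|\to1$. This contradicts Lemma \ref{lem:phase}, because $U$ is a fixed function of $X$. Hence $\mu$ is the uniform distribution. Together with $\psi(x+1)=e^{-\ell}\psi(x)$ this gives $\psi(x)=\psi(0)e^{-\ell x}$.

The convergence in Lemma \ref{lem:types} is now locally uniform. So for $k_n\le k<k_{n+1}$ we have
\[
k\bar F\big(b_n+d_n(x+\ell^{-1}\log(k/k_n))\big)\to\psi(x)\quad\text{as } k\to\infty,
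\]
which is convergence along all integers. We may therefore repeat the argument with $k_n=\lfloor e^{\ell n}\rfloor$ for an arbitrary $\ell>0$. Again $\hat\mu(\pm1)=0$, and Lemma \ref{lem:cells}(iii) gives $\Phi_s(\pm2\pi/\ell)\to0$.
\end{proof}

\section{The critical regularity}
\label{sec:critical}

In this section the innovations are bounded and $q=0$. We first show that $F$ is in the Gumbel domain of attraction when $\kappa<\kappa_c$, where $\kappa_c=\kappa_c(\beta)$. We then construct innovations which violate \eqref{eq:necessary}. We write $\tau=\log(1/\beta)$ and $L(t)=\E e^{-tZ}$, so that $Q_t$ has density $e^{-tZ}/L(t)$. The distance from $y$ to the nearest integer is denoted by $\|y\|$.

The value \eqref{eq:critical} originates in the following lemma, in which $1/\infty=0$.

\begin{lemma}
\label{lem:arithmetic}
Fix $\theta>1/\kappa_c$ and $\Omega\ge1$. For all sufficiently large $A$ and $J=\lfloor\theta\tau^{-1}\log A\rfloor$ we have
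\[
A^{-4}\le y\le\Omega A\quad\Rightarrow\quad\max_{0\le j\le J}\|\beta^jy\|\ge A^{-5-\theta}.
\]
\end{lemma}

\begin{proof}
Put $\eta=A^{-5-\theta}$ and suppose that $|\beta^jy-n_j|<\eta$ for integers $n_0,\dots,n_J$. These integers are positive because $\beta^Jy\ge A^{-4-\theta}$. For large $A$ we have
\[
|n_j^2-n_{j-1}n_{j+1}|\le4y\eta+2\eta^2<1,
\]
so they form a geometric progression. Write its ratio as $a/b$ in lowest terms. Then $b^J$ divides $n_0$, which gives
\[
\log b\le J^{-1}\log(\Omega A+1)=\tau/\theta+o(1).
\]
Also $|\beta-a/b|=|\beta n_0-n_1|/n_0\le2\eta$. If this happens for arbitrarily large $A$, then $\beta$ is itself a fraction whose denominator satisfies $\log b\le\tau/\theta$. This contradicts $\theta>1/\kappa_c$.
\end{proof}

Until the end of the proof of Proposition \ref{prop:gumbel} we assume $\kappa<\kappa_c$. Fix $\kappa'$ and $\theta$ with $\kappa<\kappa'<\kappa_c$ and $1/\kappa_c<\theta<1/\kappa'$. For large $s$ and $k\in\mathbb{Z}$ define
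\[
x_k=\beta^{-k}/s,\qquad h_k=H(x_k),\qquad m_k=1-h_{k-1}/h_k,\qquad N=\log(1/h_0).
\]
Put $K=(\log N)^2$ and define $A>1$ by $A\log A=\kappa'\log N$. Since $q=0$ we have $N\to\infty$ as $s\to\infty$. Moreover, $e^{O(A)}=N^{o(1)}$ and $\sqrt{\log N}\le A\le\log N$ for large $s$. The function $\alpha$ is bounded on every interval $[x,\infty)$ with $x>0$. So by \eqref{eq:kappa}, for large $s$ we have $\alpha(x)\le A$ for all $x\ge1/s$. This gives
\begin{equation}
\label{eq:doubling}
h_k\le\beta^{-A}h_{k-1}\quad(k\ge0),
\qquad
H(yx)\le(y/\beta)^AH(x)\quad(x\ge1/s,\ y\ge1).
\end{equation}

\begin{lemma}
\label{lem:fourier}
Let $\delta=(1-\theta\kappa')/2$ and $\Omega\ge1$. For all sufficiently large $s$ we have
\[
\sum_{j\ge0}\big(1-|\varphi_{s\beta^j}(\omega)|\big)\ge N^\delta
\quad\text{whenever}\quad 1/K\le|\omega|\le\Omega.
\]
\end{lemma}

\begin{proof}
Let $l=\lfloor\tau^{-1}\log A\rfloor$ and let $J$ be as in Lemma \ref{lem:arithmetic}. For $k\ge l$ and $0\le j\le J$ put $t=t_{k,j}=s\beta^{k-l+j}$. Then $w=tx_k=\beta^{j-l}$ lies in $[\beta A^{1-\theta},A]$. By \eqref{eq:doubling} and $\Gamma(A+1)\le A^A$ we have
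\[
L(t)=\int_0^\infty e^{-z}H(z/t)\,dz\le h_k\big(1+(\beta w)^{-A}\Gamma(A+1)\big)\le h_kN^{\theta\kappa'+o(1)},
\]
uniformly in $k$ and $j$.

Suppose that $m_k>0$. Let $Y$ and $Y'$ be independent, with the laws of $Z$ conditioned on $(x_{k-1},x_k]$ and on $(0,x_{k-2}]$, respectively. These disjoint intervals have probabilities $m_kh_k$ and $h_{k-2}\ge\beta^{2A}h_k$, and $e^{-tZ}\ge e^{-A}$ on both. So the law of $Z$ under $Q_t$ dominates $c_k$ times the sum of the laws of $Y$ and $Y'$, where $c_k=m_kN^{-\theta\kappa'-o(1)}$. For a suitable constant $z$ of modulus one it follows that
\[
1-|\varphi_t(\omega)|=\tfrac12Q_t|e^{i\omega tZ}-z|^2
\ge\tfrac14c_k\,\E|e^{i\omega tY}-e^{i\omega tY'}|^2
\ge4c_k\,\E\|\beta^jy\|^2,
\]
where $y=|\omega|t_{k,0}(Y-Y')/(2\pi)$ does not depend on $j$. Since $(\beta-\beta^2)x_k\le Y-Y'\le x_k$, we have $A^{-4}\le y\le\Omega A$ for large $s$. Lemma \ref{lem:arithmetic} gives
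\[
\sum_{j=0}^J\big(1-|\varphi_{t_{k,j}}(\omega)|\big)\ge m_kN^{-\theta\kappa'-o(1)},
\]
and this is trivially true if $m_k=0$. From $1-e^{-z}\ge z/(1+z)$ for $z\ge0$ and \eqref{eq:doubling} we obtain
\[
\sum_{k\ge l}m_k\ge\frac{\log(1/h_{l-1})}{1+\tau A}\ge\frac{N-l\tau A}{1+\tau A}=N^{1-o(1)}.
\]
Each value of $t$ occurs for at most $J+1$ pairs $(k,j)$. Hence the sum in the lemma is at least $N^{1-\theta\kappa'-o(1)}$.
\end{proof}

\begin{lemma}
\label{lem:moments}
Under $\prob_s$ let $W_j=s\beta^jZ_{-j}$, and let $W_j'$ be an independent copy of $W_j$. For large $s$ we have
\[
N^\delta\le V(s)\le N^{O(1)}
\quad\text{and}\quad
\sum_{j\ge0}\E_s|W_j-W_j'|^3\le3KV(s).
\]
\end{lemma}

\begin{proof}
The lower bound follows from Lemma \ref{lem:fourier} and $1-|\varphi_t(1)|\le v(t)/2$. Let $w=\beta^{-n}$ with $n\in\mathbb{Z}$. Since $L(s\beta^j)\ge h_j/e$ we have
\[
\sum_{j\ge0}\prob_s(\beta w<W_j\le w)
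\le e^{1-\beta w}\sum_{j\ge0}\frac{h_{j+n}-h_{j+n-1}}{h_j}
\le e^{1-\beta w}\big(1+N\max\{1,w^A\}\big).
\]
Indeed, the fractions with $j+n\le0$ add up to at most $1$. For the others we used $h_{j+n}\le\max\{1,w^A\}h_j$ and $\sum_{k\ge1}m_k\le\sum_{k\ge1}\log(h_k/h_{k-1})=N$.

If $w>K$, then $N\le e^{\sqrt w}$ and $A\le\sqrt w$, so for large $s$ the bound is at most $e^{-\beta w/2}$. Hence $\sum_j\E_s[W_j^3;W_j>K]\to0$. If $w\le K$, then the bound is at most $e(1+NK^A)=N^{O(1)}$. This gives $V(s)\le\sum_j\E_sW_j^2\le N^{O(1)}$. The last claim follows by summing the expectations in
\[
|W_j-W_j'|^3\le K(W_j-W_j')^2+W_j^3\mathbf{1}_{\{W_j>K\}}+(W_j')^3\mathbf{1}_{\{W_j'>K\}}.
\qedhere
\]
\end{proof}

With these estimates in hand we can follow the usual route through a local limit theorem; compare \cite{DavisResnick,Lifshits} and \cite[Chapter 10]{Breiman}.

\begin{proposition}
\label{prop:gumbel}
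If $\varepsilon$ is bounded, $q=0$, and $\kappa<\kappa_c$, then $F$ is in the domain of attraction of the Gumbel law.
\end{proposition}

\begin{proof}
Write $V=V(s)$ and $T=s(X-\E_sX)=-\sum_j(W_j-\E_sW_j)$. By Lemma \ref{lem:moments} the Lyapunov ratio of this sum is at most $3K/\sqrt V\to0$, so $T/\sqrt V$ is asymptotically standard normal under $\prob_s$. For $|\omega|\le1/K$ the same lemma gives
\[
|\Phi_s(\omega)|^2=\prod_{j\ge0}\E_s\cos(\omega(W_j-W_j'))
\le\exp\{-\omega^2V+|\omega|^3KV/2\}\le e^{-\omega^2V/2}.
\]
For $1/K\le|\omega|\le\Omega$, Lemma \ref{lem:fourier} gives $|\Phi_s(\omega)|\le\exp\{-N^\delta\}=o(V^{-1/2})$.

Let $f$ be continuous and integrable with compactly supported Fourier transform. Fourier inversion and dominated convergence give
\[
\sqrt{2\pi V}\,\E_sf(T)\to\int f(x)\,dx
\quad\text{and}\quad
\sup_y\sqrt V\,|\E_sf(T-y)|=O(1).
\]
Fix such a function $f_0$ which is strictly positive. Apply the first statement to the functions $e^{itx}f_0(x)$. By L\'evy's continuity theorem, the measures $\sqrt{2\pi V}\,\prob_s(T\in\cdot)$ then converge vaguely to Lebesgue measure. By the second statement they give uniformly bounded mass to intervals of length one. With $u=\E_sX$ we obtain for each $y\in\mathbb{R}$ that
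\[
\bar F(u+y/s)=e^{\Lambda(s)-su}\,\E_s[e^{-T};T>y]\sim\frac{e^{\Lambda(s)-su}}{\sqrt{2\pi V}}\,e^{-y}.
\]
As $s\to\infty$ the level $u=\Lambda'(s)$ increases continuously to $x^*$. For large $n$ we can thus choose $s=a_n$ and $u=b_n$ with $\bar F(b_n)=1/n$. Then $n\bar F(b_n+y/a_n)\to e^{-y}$, as required.
\end{proof}

We now turn to the examples. As in Erd\H{o}s's work on Bernoulli convolutions \cite{Erdos}, the idea is to keep an infinite product of characteristic functions away from zero along the powers $\beta^{-n}$. In the first example we place the atoms of $Z$ so that $\beta^{-n}Z$ is an integer with high probability under $Q_{\beta^{-n}}$.

\begin{proposition}
\label{prop:rational}
For every rational $\beta$ there is a bounded innovation distribution with $q=0$ and $\kappa=\kappa_c$ for which $F$ has no i.i.d.\ limit law.
\end{proposition}

\begin{proof}
\emph{Construction.} Let $\beta=a/b$ in lowest terms and note that $\kappa_c\ge1$. For large $j$ let $\alpha_j$ be the large solution of
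\[
\alpha_j\log\alpha_j-\alpha_j(\log\alpha_j)^{2/3}=\kappa_c\log j.
\]
This sequence is increasing, $\alpha_j\sim\kappa_c\log j/\log\log j$, and $\alpha_{2j}-\alpha_j\to0$. Define integers $l_j$ by
\[
\beta\tau\alpha_j/2<\beta^{-l_j}\le\tau\alpha_j/2.
\]
For large integers $l$ put
\[
R_l=\lceil\sqrt l\,\rceil,\qquad J_l=\lfloor l/\kappa_c\rfloor-2R_l,\qquad \eta_l=a^{l+R_l}b^{J_l-l}.
\]
Since $b^{l/\kappa_c}=\beta^{-l}$ we have $\eta_l\le b^{-R_l}$, which is summable.

Fix a large $j_0$; the implied constants below do not depend on it. Starting from the number $1$, round down successively to a multiple of $\eta_l$ for $l=l_{j_0},l_{j_0}+1,\dots$. This gives a nonincreasing sequence $u_l\in\eta_l\mathbb{Z}\cap[1/2,1]$. Let $\varepsilon=-Z$, where $Z$ takes the values $z_j$ with probabilities $p_j$ determined by
\[
z_j=\beta^ju_{l_j},\qquad p_{j+1}=\beta^{\alpha_j}p_j,\qquad j\ge j_0.
\]
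Then $\varepsilon^*=0$, $q=0$, and $p_{j+1}\le p_j/2$. The choice of $\eta_l$ gives
\begin{equation}
\label{eq:integer}
\beta^{-n}z_j\in\mathbb{Z}\quad\text{whenever}\quad l_j-J_{l_j}\le n-j\le l_j+R_{l_j}.
\end{equation}

\emph{Proof that $\kappa=\kappa_c$.} We have $z_{j+1}\le\beta z_j$. For $z_j\le x<z_{j-1}$ it follows that $H(x)\sim p_j$ and $H(\beta x)\ge H(z_{j+1})\sim p_{j+1}$, with equality at $x=z_j$. So the maximum of $\alpha(x)$ on this interval is $\alpha_j+o(1)$. The claim follows from $\log\log(1/p_j)\sim\log j$.

\emph{Proof that \eqref{eq:necessary} fails.} Let $t=\beta^{-n}$. First suppose that $n\ge j_0$ and that $m=n-l_n$ satisfies $m\ge j_0$. Write $\alpha=\alpha_n$ and $l=l_n$. For $n/2\le j\le n$ we have $\alpha_j\ge\alpha-1$ and $l_j\in\{l-1,l\}$. Since $J_l\le J_{l-1}+1$ and $R_l\le R_{l-1}+1$, equation \eqref{eq:integer} shows that $tz_j$ is an integer for all $j\ge j_0$ with
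\[
m-R_l+2\le j\le m+J_l.
\]
We bound the mass of the other atoms using $L(t)\ge p_me^{-tz_m}\ge p_me^{-\tau\alpha}$. Since $\tau J_l=\kappa_c^{-1}\log\alpha+O(\sqrt{\log\alpha})$, the small atoms satisfy
\[
\begin{split}
Q_t(Z<z_{m+J_l})
&\le e^{\tau\alpha}p_{m+J_l}/p_m\le\exp\{\tau\alpha-\tau J_l(\alpha-1)\}\\
&=\exp\{-\kappa_c^{-1}\alpha\log\alpha+O(\alpha\sqrt{\log\alpha})\}\le e^{-\alpha}/n,
\end{split}
\]
where the last step uses the definition of $\alpha_n$. For the large atoms we have
\[
Q_t(Z=z_{m-r})\le\exp\{\tau\alpha(1+r-\beta^{1-r}/4)\},\qquad R_l-1\le r\le m-j_0.
\]
Because $\beta^{-R_l}$ grows faster than any power of $\log\alpha$, the sum over $r$ is at most $\exp\{-\alpha(\log\alpha)^2\}\le e^{-\alpha}/n$. We conclude that
\[
|\varphi_t(2\pi)|\ge1-2Q_t(tZ\notin\mathbb{Z})\ge1-4e^{-\alpha_n}/n>0,
\]
and the series $\sum_ne^{-\alpha_n}/n$ converges.

All remaining $n\in\mathbb{Z}$ satisfy $n\le2j_0$ and $n-j_0\le l_{2j_0}$. For these we have $tz_{j_0}\le\tau\alpha_{2j_0}/2$, and hence
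\[
Q_t(Z\ne z_{j_0})\le2\exp\{\tau\alpha_{2j_0}/2-\tau\alpha_{j_0}\}\le1/4.
\]
This gives $|\varphi_t(2\pi)|\ge1/2$. In addition, $1-|\varphi_t(2\pi)|\le2\pi t$, which is summable as $n\to-\infty$.

Altogether $\prod_{n\in\mathbb{Z}}|\varphi_{\beta^{-n}}(2\pi)|>0$. By \eqref{eq:product} this product is a lower bound for every $|\Phi_{\beta^{-n}}(2\pi)|$. So \eqref{eq:necessary} fails, and Proposition \ref{prop:rigidity} rules out an i.i.d.\ limit law.
\end{proof}

The second example works for all $\beta$, and its tail at the endpoint can be arbitrarily heavy.

\begin{proposition}
\label{prop:heavy}
Let $0<\beta<1$ and let $g$ be nondecreasing on $(0,\infty)$ with $g(x)\to0$ as $x\downarrow0$. There is a bounded innovation distribution with $q=0$ and $H\ge g$ near zero for which $F$ has no i.i.d.\ limit law.
\end{proposition}

\begin{proof}
Let $\varepsilon=-Z$, where $Z$ takes the values $z_j=j\beta^{n_j+1/2}$, $j\ge1$, with probabilities satisfying $p_{j+1}=e^{-j}p_j$. Let the integers $n_j$ increase so fast that
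\[
g(z_j)\le p_{j+1}\quad\text{and}\quad z_{j+1}\le(1-\beta^{1/4})z_j.
\]
For $z_{j+1}\le x<z_j$ we then have $H(x)\ge p_{j+1}\ge g(x)$.

Let $t=\beta^{-n}$. Writing the variance as a sum over pairs of atoms gives
\[
v(t)\le\sum_{j\ge1}(tz_j)^2Q_t(Z=z_j)Q_t(Z<z_j).
\]
We have $tz_j=ju$ with $u=\beta^{n_j-n+1/2}$. The product of the two probabilities is at most $\min\{r,1/r\}$, where $r=Q_t(Z=z_j)/Q_t(Z<z_j)$ satisfies
\[
\tfrac12e^{j(1-u)}\le r\le e^{j(1-\beta^{1/4}u)}.
\]
Either $u\le\beta^{1/2}$ or $u\ge\beta^{-1/2}$. With $c_0=\beta^{1/4}-\beta^{1/2}$ we therefore obtain
\[
\sum_{n\in\mathbb{Z}}v(\beta^{-n})\le\sum_{j\ge1}\ \sum_{u\in\beta^{\mathbb{Z}+1/2}}2j^2u^2e^{-c_0j\max\{1,u\}}<\infty.
\]
Hence $V(\beta^{-n})$ is bounded. Since $|\Phi_s(\omega)|\ge1-\omega^2V(s)/2$, condition \eqref{eq:necessary} fails for small $\omega$, and Proposition \ref{prop:rigidity} applies.
\end{proof}

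\section{The extreme value law}
\label{sec:law}

In this section we pass from the marginal distribution to the maxima of the process \eqref{eq:AR}. Recall that limit laws are understood in the sense of \eqref{eq:limit}, with arbitrary $a_n$, $b_n$, and $c$. The main results are the following two theorems.

\begin{theorem}
\label{thm:rigidity}
Let $0<\beta<1$.
\begin{enumerate}[(i)]
\item Assume \eqref{eq:light} and $q=0$. Then every limit law of the process \eqref{eq:AR} is of Gumbel type, and if one exists, then it is also attained with $k_n=n$.
\item For every $\ell>0$ there are innovations with $q=0$ and $\E e^{s|\varepsilon|}<\infty$ for all $s<\ell$ such that the process has a limit law $\exp\{-e^{-\ell x}\nu(x)\}$ with $\nu$ periodic and nonconstant.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:threshold}
Let $0<\beta<1$ and consider bounded innovations with $q=0$. Let $\kappa$ and $\kappa_c(\beta)$ be given by \eqref{eq:kappa} and \eqref{eq:critical}.
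\begin{enumerate}[(i)]
\item If $\kappa<\kappa_c(\beta)$, then there are $a_n>0$ and $b_n$ such that for all $x\in\mathbb{R}$
\[
\lim_{n\to\infty}\prob(a_n(M_n-b_n)\le x)=\exp\{-e^{-x}\}.
\]
\item There are such innovations with $\kappa=\kappa_c(\beta)$ for which the process has no limit law.
\item For every nondecreasing $g$ with $g(x)\to0$ as $x\downarrow0$ there are such innovations with $H\ge g$ near zero for which the process has no limit law.
\end{enumerate}
\end{theorem}

Under \eqref{eq:light}, an endpoint atom is thus necessary for a periodic factor such as the one in \eqref{eq:Sterk}. By Theorem \ref{thm:threshold}(iii), mass near the endpoint is no substitute for the atom, not even for the existence of a limit. Part (ii) shows that (i) is the best possible condition in terms of $\kappa$. It does not say that every distribution with $\kappa\ge\kappa_c(\beta)$ fails to have a limit law. The dependence on $\beta$ can also be expressed without reference to $\kappa$:

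\begin{corollary}
\label{cor:single}
For every rational $\beta_0\in(0,1)$ there is a bounded innovation distribution such that the process \eqref{eq:AR} has no limit law for $\beta=\beta_0$, but has a Gumbel limit with $k_n=n$ for every irrational $\beta\in(0,1)$.
\end{corollary}

For the proofs we construct a phantom distribution function in the sense of O'Brien \cite{OBrien}. This step uses only $\E|\varepsilon|<\infty$ and allows $q>0$. If $x^*<\infty$, let $F_*=F^{1-q}$. If $x^*=\infty$, let $F_*(u)=0$ for $u<0$ and
\[
\bar F_*(u)=\prob(X_0>u,\ X_0>X_{-1}),\qquad u\ge0.
\]
Further, let $A_k=\{X_{k-1}>u\ge X_k\}$ and $\gamma(u)=\prob(A_0)$, and put $\rho=\beta^{-1/2}$.

\begin{lemma}
\label{lem:crossing}
We have $\gamma(u)\sim\bar F_*(u)$ as $u\uparrow x^*$. If $x^*=\infty$, then in addition
\begin{equation}
\label{eq:sandwich}
(1-o(1))\big(\bar F(u)-\bar F(\rho u)\big)\le\gamma(u)\le\bar F_*(u)\le\bar F(u).
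\end{equation}
\end{lemma}

\begin{proof}
Let $x^*<\infty$ and suppose that $X_{-1}>u$. Then $X_0>u$ if $Z_0=0$, whereas $X_0\le u$ if $Z_0\ge x^*-u$. Hence $\gamma(u)\sim(1-q)\bar F(u)\sim\bar F_*(u)$.

Let $x^*=\infty$. If $u<X_{-1}\le\rho u$ and $\varepsilon_0\le(1-\sqrt\beta)u$, then $A_0$ occurs. This gives the first inequality in \eqref{eq:sandwich}. By stationarity $\gamma(u)=\prob(X_{-1}\le u<X_0)$, which gives the second, and the third is clear. Splitting according to the intervals $(\rho^ju,\rho^{j+1}u]$ and using \eqref{eq:sandwich} on each, we find for large $u$ that
\[
\bar F_*(u)-\gamma(u)=\prob(u<X_{-1}<X_0)\le2\bar F_*(u)\sum_{j\ge0}\prob(\varepsilon>(1-\beta)\rho^ju).
\]
The sum tends to zero by Markov's inequality.
\end{proof}

\begin{lemma}
\label{lem:phantom}
We have $\sup_u|\prob(M_n\le u)-F_*(u)^n|\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The function $F_*$ has right endpoint $x^*$ and is continuous near it. By monotonicity it suffices to fix $y>0$, choose $u=u_n$ with $n\bar F_*(u)=y$, and show that $\prob(M_n\le u)\to e^{-y}$. Lemma \ref{lem:crossing} gives $n\gamma(u)\to y$. We also have
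\begin{equation}
\label{eq:small}
\bar F(u)=O(n^{-1}\log n).
\end{equation}
This is clear if $x^*<\infty$. Otherwise \eqref{eq:sandwich} gives $\bar F(u)\le2J\bar F_*(u)+\bar F(\rho^Ju)$, and we take $J=\lceil\log n/\log\rho\rceil$ and apply Markov's inequality.

The variable $X_k^{(r)}=X_k-\beta^rX_{k-r}$ depends only on $\varepsilon_{k-r+1},\dots,\varepsilon_k$. Since $\prob(|X|>\beta^{-r/2})=O(\beta^{r/2})$, Lemma \ref{lem:holder} gives a constant $C$ such that
\begin{equation}
\label{eq:truncation}
\prob\big(\{X_k^{(r)}>u-z\}\,\triangle\,\{X_k>u\}\big)\le C(|z|+\beta^{r/2})^\chi
\end{equation}
for all $r\ge1$ and $u,z\in\mathbb{R}$. Choose $r=O(\log n)$ so that this is at most $n^{-3}$ for $z=0$.

The events $\{M_n\le u\}$ and $\bigcap_{k=1}^{n-1}A_k^c$ differ by a subset of $\{X_{n-1}>u\}$. Apply Theorem \ref{thm:AGG} to the events $\{X^{(r)}_{k-1}>u\ge X_k^{(r)}\}$, and then replace these by $A_k$ using \eqref{eq:truncation}. This gives
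\[
|\prob(M_n\le u)-e^{-y}|\le2n\sum_{j=1}^r\prob(A_0\cap A_j)+o(1).
\]
Since $A_0\cap A_1=\emptyset$ and $A_{j+1}\subset\{X_j>u\}$, it remains to show that
\[
\Sigma_n:=\sum_{j=1}^r\prob(X_j>u\mid A_0)\to0.
\]

\emph{The case $x^*<\infty$.} The event $A_0\cap\{X_j>u\}$ implies the three independent events
\[
X_{-1}>u,\qquad 0<Z_0<\beta^{-j}(x^*-u),\qquad X_j^{(j)}>u-\beta^jx^*.
\]
By \eqref{eq:truncation} and $\gamma(u)\sim(1-q)\bar F(u)$ we obtain
\[
\Sigma_n=O\Big(r\bar F(u)+\sum_{j\ge1}\beta^{j\chi/2}\,\prob\big(0<Z<\beta^{-j}(x^*-u)\big)\Big).
\]
This tends to zero by \eqref{eq:small} and dominated convergence.

\emph{The case $x^*=\infty$.} On $A_0$ we have $X_0\le u$, so
\[
\prob(X_j>u\mid A_0)\le\prob(X_j^{(j)}>u-\beta^ju).
\]
For $j\le\sqrt u$ we bound this by $O(1/u)$ using Markov's inequality. For $j>\sqrt u$ we use \eqref{eq:truncation} with $z=\beta^ju\le j^2\beta^j$. Hence
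\[
\Sigma_n\le O(u^{-1/2})+r\bar F(u)+C\sum_{j>\sqrt u}(j^2\beta^j+\beta^{j/2})^\chi\to0.
\qedhere
\]
\end{proof}

In particular, the extremal index $1-q$ in \eqref{eq:Sterk} persists for all bounded innovations. The failures in Theorem \ref{thm:threshold} are caused by the marginal distribution alone.

\begin{proof}[Proof of Theorem \ref{thm:rigidity}]
(i) By Lemma \ref{lem:phantom}, the limit laws of the process are the i.i.d.\ limit laws of $F_*$. If $x^*<\infty$, then $F_*=F$ and Proposition \ref{prop:rigidity} applies.

Let $x^*=\infty$ and apply Lemma \ref{lem:types} to $F_0=F_*$. We have $\lambda\ge1$ because $b_n\to\infty$, and $\lambda\le1$ by Lemma \ref{lem:lambda} because $\bar F_*\le\bar F$ on $[0,\infty)$. So $d_{n+1}/d_n\to1$, which implies $b_{n+1}/b_n\to1$. The number of levels $b_n$ in $(u,\rho u]$ therefore tends to infinity with $u$, and hence $\bar F_*(\rho u)/\bar F_*(u)\to0$. Now \eqref{eq:sandwich} gives
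\[
\bar F_*(u)\le\bar F(u)\le(1+o(1))\sum_{j\ge0}\bar F_*(\rho^ju)\sim\bar F_*(u).
\]
Thus $\sup_u|F(u)^n-F_*(u)^n|\to0$, and Proposition \ref{prop:rigidity} applies again.

(ii) We use the familiar oscillation of geometric maxima \cite{Anderson}. Let $\varepsilon$ be integer-valued with $\prob(\varepsilon\ge j)=e^{-\ell j}$ for $j=0,1,\dots$, and put $Y=\beta X_{-1}$. For $\operatorname{Re}z\le\ell$ the product
\[
\E e^{zY}=\prod_{j\ge1}\frac{1-e^{-\ell}}{1-e^{\beta^jz-\ell}}
\]
converges and is nonzero. Conditioning on $Y$ and monotone convergence give
\[
e^{\ell n}\bar F(n+x)\to\E e^{-\ell(\lfloor x-Y\rfloor+1)}=:e^{-\ell x}\nu(x).
\]
The function $\nu$ has period $1$, and it is nonconstant because
\[
\int_0^1\nu(x)e^{2\pi ix}\,dx=\frac{1-e^{-\ell}}{\ell+2\pi i}\,\E e^{(\ell+2\pi i)Y}\ne0.
\]
Since $\bar F(\rho u)=o(\bar F(u))$, equation \eqref{eq:sandwich} gives $\bar F_*\sim\bar F$. The claim follows from Lemma \ref{lem:phantom} with $a_n=1$, $b_n=n$, and $k_n=\lfloor e^{\ell n}\rfloor$.
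\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Here $F_*=F$, so by Lemma \ref{lem:phantom} all statements reduce to statements about $F$. Part (i) follows from Proposition \ref{prop:gumbel} and part (iii) from Proposition \ref{prop:heavy}. For rational $\beta$, part (ii) follows from Proposition \ref{prop:rational}. For irrational $\beta$, any example from (iii) has $\kappa=\infty=\kappa_c(\beta)$ by (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:single}]
Take the innovations of Theorem \ref{thm:threshold}(ii) for $\beta_0$. Let $\alpha_0(x)$ be the exponent \eqref{eq:kappa} computed with $\beta_0$, and put $N(x)=\log(1/H(x))$. Since $\kappa_c(\beta_0)<\infty$ we have
\[
\alpha_0(x)=O\big(\log N(x)/\log\log N(x)\big),
\]
and in particular $N(\beta_0x)\sim N(x)$ as $x\downarrow0$. Given $\beta$, choose $J$ with $\beta_0^J\le\beta$. The exponent computed with $\beta$ is at most a constant times $\sum_{j=0}^{J-1}\alpha_0(\beta_0^jx)$, so it satisfies the same bound. Hence $\kappa$ is finite for every $\beta$, and Theorem \ref{thm:threshold}(i) applies when $\beta$ is irrational.
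\end{proof}

\section{Connections with deterministic dynamics}

Max-semistable laws have been proposed as a model for extremes in chaotic systems whose invariant measures lack regularly varying tails \cite{HollandSterk,Sterk}. The examples above show a limitation of that model, since they can be realized by piecewise affine maps.

Let $z_j$ and $p_j$ be the atoms and probabilities of Proposition \ref{prop:rational} for a rational $\beta_0$. Partition $[0,1)$ into consecutive half-open intervals $I_j$ of length $p_j$, and let $f$ map each $I_j$ affinely onto $[0,1)$. For $0<\beta<1$ consider the generalized baker's map
\[
T_\beta(w,x)=(f(w),\ \beta x-z_j),\qquad w\in I_j.
\]
If $w$ is uniformly distributed, then $f(w)$ is again uniform and is independent of the index $j$. It follows that $T_\beta$ preserves the product of Lebesgue measure and the marginal law of \eqref{eq:AR}. Under this measure the coordinate $x$ along an orbit is the process \eqref{eq:AR}.

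By the proof of Corollary \ref{cor:single}, the linear observable $x$ obeys the Gumbel law for every irrational contraction rate $\beta$, while for $\beta=\beta_0$ it obeys no max-semistable law. The construction needs infinitely many branches, because finitely many would produce an endpoint atom.

\appendix

\section{Continuity and Poisson approximation}

The following lemma is of a type familiar for self-similar measures. We include a proof because our innovations are arbitrary.

\begin{lemma}
\label{lem:holder}
There are $C>0$ and $0<\chi\le1$ such that $\prob(x\le X_0\le x+\delta)\le C\delta^\chi$ for all $x\in\mathbb{R}$ and $\delta>0$.
\end{lemma}

\begin{proof}
Since $\varepsilon$ is nondegenerate, there are two disjoint compact intervals which each have probability at least $p/2$ for some $p>0$. We can generate $\varepsilon$ as follows. With probability $p$, draw a point from the conditional law on each interval and choose between the two by a fair coin. Otherwise draw from the normalized remainder of the law. Thus $\varepsilon_k=Y_k+T_kB_k$, where $B_k\in\{0,1\}$ is a fair coin independent of $(Y_k,T_k)$. Here $T_k\in\{0\}\cup[\eta,\eta']$ for constants $0<\eta\le\eta'$, and $\prob(T_k\ne0)=p$.

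Choose $m$ with $\eta'\beta^m/(1-\beta^m)\le\eta/2$. Condition on all $(Y_k,T_k)$ and on all coins except those $B_{-mj}$ with $0\le j<n$ and $T_{-mj}\ne0$. If $R$ coins are left free, then $X_0$ takes $2^R$ equally likely values whose mutual distances exceed $\beta^{mn}\eta/2$. A closed interval of that length therefore has probability at most $\E2^{-R}=(1-p/2)^n$. Since $n$ is arbitrary, the lemma follows.
\end{proof}

In the proof of Lemma \ref{lem:phantom} we used the following special case of a theorem of Arratia, Goldstein, and Gordon \cite[Theorem 1]{AGG}.

\begin{theorem}
\label{thm:AGG}
Let $E_1,\dots,E_n$ be events such that each $E_k$ is independent of the $\sigma$-algebra generated by $\{E_j:|j-k|>r\}$. Then
\[
\bigg|\prob\bigg(\bigcap_{k=1}^nE_k^c\bigg)-\exp\bigg\{-\sum_{k=1}^n\prob(E_k)\bigg\}\bigg|
\le\sum_{|j-k|\le r}\prob(E_j)\prob(E_k)+\sum_{0<|j-k|\le r}\prob(E_j\cap E_k),
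\]
where the sums run over ordered pairs $(j,k)$.
\end{theorem}

\end{document}
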